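\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.5in,width=6in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dpp}{\textsc{Dpp}\xspace}
\newcommand{\nys}{Nystr\"om\xspace}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\title{Exact Error of \dpp Sampling for \nys\\ and Optimal Landmarks in Frobenius Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \nys approximation of an $N\times N$ kernel matrix is only as good as its $c$ landmarks. For landmarks drawn from a Determinantal Point Process (\dpp), Li, Jegelka and Sra bounded the expected Frobenius and spectral errors relative to the best rank-$k$ error. We compute the \emph{exact} worst-case ratio for all $N,c,k$ and every Schatten norm. In spectral norm it is $1+k(N-c)/(c+1-k)$. We then show that a small \dpp sample, completed by greedy pivots on a shifted residual, is asymptotically \emph{optimal among all landmark selection methods} in Frobenius norm. As $c/k\to\infty$, the best possible squared ratio is $(1+o(1))(1-c/N)(1+kN/c^2)$, matching a lower bound of Wang and Zhang. We also show that $(1+o(1))(kN^2)^{1/3}$ landmarks are necessary and sufficient to be as accurate as the rank-$k$ SVD.
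\end{abstract}

\section{Introduction}
Kernel matrices are often too large to factor or invert, and are therefore replaced by matrices of low rank. The \emph{\nys method} \cite{ws} builds such a replacement for a positive semidefinite $K\in\mathbb{R}^{N\times N}$ from a set $C$ of $c$ columns, the \emph{landmarks}. It leaves the residual
\[
R_C=K-K_{\cdot,C}K_{C,C}^\dagger K_{C,\cdot}.
\]
Landmarks have been chosen uniformly \cite{ws}, by leverage scores \cite{gm,mm}, by random or greedy pivoting \cite{cetw,epperly,fl}, and by barrier and interlacing arguments \cite{bdm,cxx}.

Our starting point is \dpp-\nys, which draws $C$ with probability proportional to $\det K_{C,C}$ \cite{drvw,bw,ljs}. Let $K_k$ be the best rank-$k$ approximation of $K$, with $k\le c$. Li, Jegelka and Sra \cite[Theorem~1]{ljs} proved that
\begin{equation}\label{eq:old}
\frac{\E\|R_C\|_F}{\|K-K_k\|_F}\le\frac{c+1}{c+1-k}\sqrt{N-k},\qquad
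\frac{\E\|R_C\|_2}{\|K-K_k\|_2}\le\frac{c+1}{c+1-k}(N-k).
\end{equation}
They noted that these bounds stay large as $c\to N$, and suggested tightening them. Their proof bounds both norms by the trace. The trace error is well understood \cite{gs,dkm}, but it need not become small when the spectrum has a long flat tail.

First, we replace \eqref{eq:old} by the exact worst-case ratios (Theorem~\ref{thm:exact}),
\[
\sqrt{\frac{N-c}{N-k}}+\frac{k(N-c)}{(c+1-k)\sqrt{N-k}}
\qquad\text{and}\qquad
1+\frac{k(N-c)}{c+1-k}.
\]
They follow from a comparison principle: among matrices with a given spectrum, the diagonal one is the hardest for \dpp-\nys in every unitarily invariant norm.

Second, we ask how well \emph{any} choice of landmarks can do in Frobenius norm. Wang and Zhang \cite{wz} showed that the squared ratio can be as large as $(N-c-k+kN^2/c^2)/(N-k)$ for every choice. Upper bounds have been stated with an additive multiple of $\tr(K-K_k)$ \cite{gm}. Better ones can be derived from spectral guarantees through
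\[
\|R_C\|_F^2\le\|K-K_k\|_F^2+k\|R_C\|_2^2 .
\]
Ridge leverage scores \cite{mm} then give the squared ratio $1+O(kN/c^2)$ up to logarithms, and barrier methods \cite{bss,cnw} remove the logarithms. We do not claim this order of magnitude as new. However, this route never certifies a ratio below one. We prove that the Wang--Zhang bound is asymptotically exact as $c/k\to\infty$, uniformly in $N$, with the correct constants on both the loss $kN/c^2$ and the gain $c/N$ (Theorem~\ref{thm:opt}). To our knowledge this is the first matching upper bound. It locates the number of landmarks at which \nys overtakes the rank-$k$ SVD.

Third, we show that the union of two independent \dpp samples already has the optimal order $1+O(kN/c^2)$, although a single sample does not. This scheme needs nothing beyond existing \dpp samplers.

\section{Background and Notation}
Let $K=U\Lambda U^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$, and put $B=\Lambda^{1/2}U^\top$, so that $K=B^\top B$ and $BB^\top=\Lambda$. We always assume $1\le k\le c<\operatorname{rank}K$, since $\operatorname{rank}K$ landmarks reproduce $K$ exactly. Suprema over $K$ range over such $N\times N$ matrices.

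We write $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, so that $\|\cdot\|_{S_2}=\|\cdot\|_F$ and $\|\cdot\|_{S_\infty}=\|\cdot\|_2$. The Ky Fan norm $\|\cdot\|_{(m)}$ is the sum of the $m$ largest singular values. The symbol $\ui{\cdot}$ denotes any unitarily invariant norm, scaled so that rank-one orthogonal projections have norm one. Finally, $x_+=\max\{x,0\}$.

\textbf{The \nys Method.}
If $P_C$ is the orthogonal projection onto the range of $B_{\cdot,C}$, then $R_C=B^\top(I-P_C)B$. Hence $0\preceq R_{C'}\preceq R_C\preceq K$ for $C\subseteq C'$, and the rows of $R_C$ indexed by $C$ vanish. For $G\succeq0$ with $G_{ii}>0$, \emph{pivoting} on $i$ produces
\[
G/i=G-G_{\cdot,i}G_{i,\cdot}/G_{ii}.
\]
Adding a landmark is a pivot: $R_{C\cup\{i\}}=R_C/i$.

\textbf{Determinantal Point Processes.}
Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $\lambda^S=\prod_{j\in S}\lambda_j$. The distribution $c$-\dpp{}$(K)$ \cite{kt} gives a set $C$ of size $c$ the probability $\det(K_{C,C})/e_c(\lambda)$. In particular, $S\sim c$-\dpp{}$(\Lambda)$ has law $\lambda^S/e_c(\lambda)$. Its residual, which we denote by $\Lambda^{\setminus S}$, is $\Lambda$ with the entries in $S$ set to zero. We will use
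\[
\pi_j=\Pr(j\notin S)=\frac{e_c(\lambda_{-j})}{e_c(\lambda)},\qquad
\beta=\frac{N-c}{c+1-k}\cdot\frac{\tr(K-K_k)}{N-k}\le\frac{\tr(K-K_k)}{c+1-k},
\]
where $\lambda_{-j}$ is the vector $\lambda$ without its $j$-th entry.

\section{Exact Error of \dpp for the \nys Method}
Our first result settles the worst case of \dpp-\nys.

\begin{theorem}[Exact Relative Error]\label{thm:exact}
Let $C\sim c$-\dpp{}$(K)$. For all $1\le k\le c<N$ and $1\le p\le\infty$,
\begin{equation}\label{eq:exact}
\sup_K\frac{\E\|R_C\|_{S_p}}{\|K-K_k\|_{S_p}}
=\Big(\frac{N-c}{N-k}\Big)^{1/p}+\frac{k(N-c)}{(c+1-k)(N-k)^{1/p}} .
\end{equation}
Moreover, for every $K$ and every unitarily invariant norm,
\begin{equation}\label{eq:additive}
\E\ui{R_C}\le\ui{K-K_k}+k\beta .
\end{equation}
\end{theorem}

Appendix~\ref{app:hp} gives a high probability version. The proof has two ingredients. The first reduces the problem to diagonal matrices.

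\begin{theorem}[Diagonal Comparison]\label{thm:diag}
Let $C\sim c$-\dpp{}$(K)$ and $S\sim c$-\dpp{}$(\Lambda)$. For every unitarily invariant norm and every convex nondecreasing $f$,
\[
\E f(\ui{R_C})\le\E f(\ui{\Lambda^{\setminus S}}).
\]
\end{theorem}

The argument uses the description of determinantal counts as sums of independent Bernoulli variables \cite{hkpv}, and is related to stochastic domination for projection {\dpp}s \cite{lyons}. We prove what we need directly.

\begin{proof}
We first couple $C$ and $S$. Given $C$, the matrix $X=B_{\cdot,C}K_{C,C}^{-1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $[X\;Y]$. Then $R_C=B^\top YY^\top B$ has the same nonzero eigenvalues as $Y^\top\Lambda Y$. Draw a set $S$ of size $c$ with probability $\det(X_{S,\cdot})^2$; these numbers sum to one by Cauchy--Binet. The joint law is
\[
\Pr(C,S)=\lambda^S\det(U_{C,S})^2/e_c(\lambda).
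\]
This formula also holds when $\det K_{C,C}=\sum_S\lambda^S\det(U_{C,S})^2$ is zero, because both sides then vanish. Summing over $C$ shows that $S\sim c$-\dpp{}$(\Lambda)$. Complementary minors of an orthogonal matrix agree up to sign, so $T=[N]\setminus S$ satisfies $\Pr(T\mid C)=\det(Y_{T,\cdot})^2$.

Next, let $Q_l$ project onto the first $l$ coordinates, and let $a_1\ge\dots\ge a_{N-c}$ be the eigenvalues of $Y^\top Q_lY$. They lie in $[0,1]$, and Cauchy--Binet gives
\[
\E\big[z^{|T\cap[l]|}\mid C\big]=\det\big(Y^\top(I+(z-1)Q_l)Y\big)=\prod\nolimits_i(1-a_i+a_iz).
\]
Thus, given $C$, the count $|T\cap[l]|$ is distributed as a sum of independent Bernoulli variables with means $a_i$. For $m\le N-c$, the sum of the first $m$ of them exceeds neither $m$ nor the full sum. Therefore
\[
\|Y^\top Q_lY\|_{(m)}=a_1+\dots+a_m\le\E\big[\min\{m,|T\cap[l]|\}\mid C\big].
\]
With $\lambda_{N+1}=0$ we have $\Lambda=\sum_l(\lambda_l-\lambda_{l+1})Q_l$, and the triangle inequality yields
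\[
\|R_C\|_{(m)}\le\E\Big[\sum\nolimits_l(\lambda_l-\lambda_{l+1})\min\{m,|T\cap[l]|\}\Bigm|C\Big]
=\E\big[\|\Lambda^{\setminus S}\|_{(m)}\mid C\big].
\]
The equality holds because the $m$ largest entries of $\Lambda^{\setminus S}$ sit at the $m$ smallest indices of $T$.

Both matrices have rank at most $N-c$. Hence the eigenvalues of $R_C$ are weakly majorized by $\E[\nu\mid C]$, where $\nu$ is the decreasingly sorted diagonal of $\Lambda^{\setminus S}$. Ky Fan's dominance theorem and convexity of the norm give $\ui{R_C}\le\E[\ui{\Lambda^{\setminus S}}\mid C]$. Jensen's inequality for $f$ finishes the proof.
\end{proof}

The second ingredient controls how often the diagonal process omits each eigenvalue. Part (i) is a variant of an estimate of Guruswami and Sinop \cite{gs}, applied to one eigenvalue at a time.

\begin{lemma}\label{lem:omit}
\textup{(i)} $\lambda_j\pi_j\le\beta$ for $j\le k$. \quad
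\textup{(ii)} $\sum_{j>k}\lambda_j^p\pi_j\le\frac{N-c}{N-k}\sum_{j>k}\lambda_j^p$ for $1\le p<\infty$.
\end{lemma}
\begin{proof}
(i) Put $r_m=e_m/e_{m-1}$. Since $e_c(\lambda)\ge\lambda_je_{c-1}(\lambda_{-j})$, we have $\lambda_j\pi_j\le r_c(\lambda_{-j})$. Let $m\ge2$, let $a>0$, and let $x\ge0$ have at least $m-1$ positive entries. Newton's inequalities give $r_m(x)\le r_{m-1}(x)$, so
\[
r_m(a,x)=\frac{e_m(x)+a\,e_{m-1}(x)}{e_{m-1}(x)+a\,e_{m-2}(x)}\le r_{m-1}(x).
\]
Removing the other $k-1$ leading eigenvalues in this way gives $\lambda_j\pi_j\le r_{c+1-k}(\lambda_{k+1},\dots,\lambda_N)$. For $n$ variables, Newton's inequalities say that $e_m/\binom nm$ is log-concave in $m$. Hence $r_m\le\frac{n-m+1}{m}\cdot\frac{e_1}{n}$. With $n=N-k$ and $m=c+1-k$, the right side is $\beta$.

(ii) The identity $e_c(\lambda_{-j})-e_c(\lambda_{-i})=(\lambda_i-\lambda_j)e_{c-1}(\lambda_{-i,-j})$ shows that $\pi_j$ is nondecreasing in $j$. Also $\sum_{j>k}\pi_j\le N-c$. The claim is now Chebyshev's sum inequality.
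\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:exact})]
By Theorem~\ref{thm:diag}, it suffices to bound the norm of $\Lambda^{\setminus S}$. Split this matrix into its first $k$ entries and the rest. The first part has norm at most $\sum_{j\le k,\,j\notin S}\lambda_j$, whose mean is at most $k\beta$ by Lemma~\ref{lem:omit}(i). The second part has norm at most $\ui{K-K_k}$. This proves \eqref{eq:additive}.

For $p<\infty$, Jensen's inequality and Lemma~\ref{lem:omit}(ii) improve the estimate of the second part, and we get
\[
\E\|R_C\|_{S_p}\le\Big(\frac{N-c}{N-k}\Big)^{1/p}\|K-K_k\|_{S_p}+k\beta .
\]
For $p=\infty$ this is \eqref{eq:additive}. H\"older's inequality gives $\tr(K-K_k)\le(N-k)^{1-1/p}\|K-K_k\|_{S_p}$, and the upper bound in \eqref{eq:exact} follows.

For the lower bound, take $K=\diag(L,\dots,L,1,\dots,1)$ with $k$ copies of $L>1$. Let $J$ count the indices in $[k]$ that $C$ omits. The event $J=j$ has total weight $\binom kj\binom{N-k}{c-k+j}L^{k-j}$. So, as $L\to\infty$,
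\begin{equation}\label{eq:example}
\Pr(J=0)\to1,\qquad L\Pr(J=1)\to\frac{k(N-c)}{c+1-k}.
\end{equation}
The error is $(N-c)^{1/p}$ when $J=0$, and at least $L$ when $J=1$. Dividing by $\|K-K_k\|_{S_p}=(N-k)^{1/p}$ completes the proof.
\end{proof}

\paragraph{Remarks.}
The gain over \eqref{eq:old} is large under oversampling. For $c=N/2$ and fixed $k$, the spectral ratio tends to $k+1$, while \eqref{eq:old} grows like $N$. The constant for $p=\infty$ also appears in the selection of well-conditioned columns from a $k\times N$ matrix \cite{ab,ko}. That problem uses a different distribution, which in our setting would require the top $k$ eigenvectors.

Theorem~\ref{thm:diag} also gives the exact worst case for each fixed spectrum. For instance, conditioning on the first index outside $S$ gives
\[
\max_U\E\|R_C\|_2=\frac1{e_c(\lambda)}\sum_{j=1}^{c+1}\lambda_1\cdots\lambda_j\,e_{c+1-j}(\lambda_{j+1},\dots,\lambda_N).
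\]
Since $\E\tr R_C$ depends only on the spectrum \cite{gs}, the diagonal matrix also maximizes the variance of the trace error. This bears on a question in \cite[\S4.2]{simons} about higher-order statistics of volume sampling.

\section{Optimal Landmarks in Frobenius Norm}
By Theorem~\ref{thm:exact}, further progress requires a different selection rule. The benchmark for all rules is
\[
\opt(N,c,k)=\sup_K\min_{|C|=c}\frac{\|R_C\|_F}{\|K-K_k\|_F}.
\]
For $s\ge0$ define the \emph{shift} $\varphi_s(x)=x/(1+sx)$, which acts on matrices through their eigenvalues. When $G_{ii}>0$, the \emph{gain} of pivot $i$ is
\[
\Delta_i(G)=\|G\|_F^2-\|G/i\|_F^2 .
\]
Algorithm~\ref{alg} starts from a small \dpp sample. It then takes pivots of maximal gain in a shifted residual, while the shift is lowered to zero.

\begin{algorithm}[h]
\caption{\dpp sampling with shifted greedy completion}\label{alg}
\begin{algorithmic}
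\STATE \textbf{Input:} $K$, scaled so that $\|K-K_k\|_F^2=N$; target rank $k$; budget $c$
\STATE $\eta\leftarrow(k/c)^{1/4}$, \ $c_0\leftarrow k-1+\lceil\eta^2c\rceil$, \ $m\leftarrow\min\{c-c_0,\lceil\eta N\rceil\}$, \ $\tau\leftarrow(1+9\eta)N$
\STATE Draw $C\sim c_0$-\dpp{}$(K)$ repeatedly until $\|R_C\|_{(k)}\le4\eta^2N$
\FOR{$t=1,\dots,c-c_0$}
\STATE $s_t\leftarrow(m-t)_+/\tau$, \ $G\leftarrow\varphi_{s_t}(R_C)$
\STATE Add to $C$ an index $i$ with $G_{ii}>0$ that maximizes $\Delta_i(G)$
\ENDFOR
\STATE \textbf{Output:} $C$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal Relative Error]\label{thm:opt}
Let $c<N$ and $\eta=(k/c)^{1/4}\le1/20$. Then
\[
\Big(1-\frac cN\Big)\Big(1+\frac{kN}{c^2}\Big)\le\opt(N,c,k)^2\le
\Big(1-\frac cN\Big)\Big(1+\frac{kN}{c^2}+30\eta\Big(\frac{kN}{c^2}+\frac cN\Big)\Big).
\]
For every $K$, Algorithm~\ref{alg} makes at most two \dpp draws in expectation, and the squared relative error of its output always obeys the upper bound.
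\end{theorem}

The lower bound is due to Wang and Zhang \cite{wz}. The two sides differ by a factor of at most $1+30\eta$. The estimate is also fine enough to decide on which side of one the ratio lies.

\begin{corollary}\label{cor:count}
As $N/k\to\infty$, the least $c$ with $\opt(N,c,k)\le1$ is $(1+o(1))(kN^2)^{1/3}$. For fixed $\varepsilon>0$, the least $c$ with $\opt(N,c,k)\le1+\varepsilon$ is $(1+o(1))\sqrt{kN/(2\varepsilon+\varepsilon^2)}$.
\end{corollary}
\begin{proof}
$\opt$ is nonincreasing in $c$. Fix $a>0$. If $c\sim a(kN^2)^{1/3}$, then $\eta\to0$ and Theorem~\ref{thm:opt} gives $\opt^2=1+(a^{-2}-a+o(1))(k/N)^{1/3}$. If $c\sim a\sqrt{kN}$, it gives $\opt^2=1+a^{-2}+o(1)$.
\end{proof}

The moving shift is a barrier in the spirit of \cite{bss}. Averaging over pivots with weights $G_{ii}$ is familiar from randomly pivoted Cholesky \cite{cetw}, and pivots of maximal trace gain are studied in \cite{fl}. The new step is the following inequality. It says that eigenvalues much larger than the square root of the best gain count \emph{twice}.

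\begin{lemma}\label{lem:pivot}
Let $G\succeq0$ be nonzero with eigenvalues $g_j$, and let $\theta^2=\max_i\Delta_i(G)$ with $\theta\ge0$. Then
\begin{equation}\label{eq:pivot}
\sum\nolimits_jq(g_j)\le0,\qquad\text{where}\quad q(g)=g\big[g^2+(g-\theta)_+^2-\theta^2\big].
\end{equation}
In particular, $\theta^2\ge\|G\|_F^2/\operatorname{rank}G$.
\end{lemma}
\begin{proof}
Let $v_j$ be orthonormal eigenvectors of $G$. For $G_{ii}>0$, let the random variable $\xi_i$ take the value $g_j$ with probability $g_jv_j(i)^2/G_{ii}$. Expanding the square gives
\[
\Delta_i(G)=2\frac{(G^3)_{ii}}{G_{ii}}-\Big(\frac{(G^2)_{ii}}{G_{ii}}\Big)^2=\E\xi_i^2+\operatorname{Var}\xi_i .
\]
Hence $\E\xi_i\le\theta$, and so $\operatorname{Var}\xi_i\ge\E(\xi_i-\E\xi_i)_+^2\ge\E(\xi_i-\theta)_+^2$. It follows that
\[
\E\big[\xi_i^2+(\xi_i-\theta)_+^2-\theta^2\big]\le0 .
\]
Multiply by $G_{ii}$ and sum over $i$. Indices with $G_{ii}=0$ have $g_jv_j(i)^2=0$ for all $j$, so the result is \eqref{eq:pivot}. Dropping the positive part gives $\theta^2\ge\tr G^3/\tr G$. This is at least $\tr G^2/\operatorname{rank}G$ by Chebyshev's sum inequality.
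\end{proof}

The next lemma shows that one pivot pays for lowering the shift by $1/\tau$, up to a term that involves only the tail of the spectrum.

\begin{lemma}\label{lem:shift}
Let $R_{C_0}$ have eigenvalues $\mu_1\ge\dots\ge\mu_N$. Let $0<\eta\le1$, $1\le m\le c-|C_0|$, and
\[
\tau\ge(1+\eta)\sum_{j>k}\mu_j+\frac2\eta\sum_{j\le k}\mu_j .
\]
Put $s_t=(m-t)/\tau$ and $s=s_0$. For $t=1,\dots,m$, form $C_t$ by adding to $C_{t-1}$ a pivot of maximal gain in $\varphi_{s_t}(R_{C_{t-1}})$. Then
\[
\|R_{C_m}\|_F^2\le\frac k{s^2}+\frac12\sum_{j>k}\big[\mu_j^2+\varphi_s(\mu_j)^2\big].
\]
\end{lemma}
\begin{proof}
We first check that shifts commute with pivots. Let $R\succeq0$, $\sigma>0$ and $G=\varphi_\sigma(R)$. Since $R$ and $G$ have the same kernel, $R_{ii}>0$ exactly when $G_{ii}>0$. For such $i$, the Sherman--Morrison formula and the identity $R-\sigma RG=G$ give
\[
\big(I+\sigma(R/i)\big)^{-1}=(I+\sigma R)^{-1}+\sigma\,G_{\cdot,i}G_{i,\cdot}/G_{ii}.
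\]
As $\sigma\varphi_\sigma(R)=I-(I+\sigma R)^{-1}$, this means $\varphi_\sigma(R/i)=G/i$. The same is trivially true for $\sigma=0$.

Set $h=1/\tau$ and $\Phi_t=\|\varphi_{s_t}(R_{C_t})\|_F^2$. Fix $t\ge1$, and let $G=\varphi_{s_t}(R_{C_{t-1}})$. This matrix is nonzero because $|C_{t-1}|<\operatorname{rank}K$. Let $g_1\ge\dots\ge g_N$ be its eigenvalues and $\theta^2$ its maximal gain. By the above, $\Phi_t=\|G\|_F^2-\theta^2$. Since $\varphi_h\circ\varphi_{s_t}=\varphi_{s_{t-1}}$ and $(1+u)^{-2}\ge1-2u$, we also have $\Phi_{t-1}\ge\|G\|_F^2-2h\tr G^3$. Thus
\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t-1}\le2h\tr G^3-\theta^2 .
\end{equation}

Put $w(g)=2g^3-(1+\eta)q(g)$. By Lemma~\ref{lem:pivot}, $2\tr G^3\le\sum_jw(g_j)$. For all $g\ge0$,
\begin{equation}\label{eq:w}
w(g)\le(1-\eta)g^3+(1+\eta)\theta^2g\qquad\text{and}\qquad w(g)\le\frac2\eta\theta^2g .
\end{equation}
The first inequality drops the positive part in $q$. It implies the second when $g\le\theta$. When $g>\theta$, we have $q(g)=2g^2(g-\theta)$, and so
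\[
w(g)=2g\cdot g\big((1+\eta)\theta-\eta g\big)\le2g\,\frac{(1+\eta)^2\theta^2}{4\eta}\le\frac2\eta\theta^2g .
\]
Because $R_{C_{t-1}}\preceq R_{C_0}$, we have $g_j\le\gamma_j\le\mu_j$, where $\gamma_j=\varphi_{s_t}(\mu_j)$. Apply the first bound in \eqref{eq:w} for $j>k$ and the second for $j\le k$. This gives $2\tr G^3\le\tau\theta^2+(1-\eta)\sum_{j>k}\gamma_j^3$. The gain then cancels in \eqref{eq:step}:
\[
\Phi_t-\Phi_{t-1}\le(1-\eta)h\sum\nolimits_{j>k}\gamma_j^3 .
\]
The number $u=h\gamma_j$ is at most $\mu_1/\tau\le\eta/2$. Therefore
\[
\varphi_{s_t}(\mu_j)^2-\varphi_{s_{t-1}}(\mu_j)^2=\gamma_j^2\,\frac{u(2+u)}{(1+u)^2}\ge2u(1-2u)\gamma_j^2\ge2(1-\eta)h\gamma_j^3 .
\]
Summing over $t$ telescopes to $\Phi_m\le\Phi_0+\frac12\sum_{j>k}[\mu_j^2-\varphi_s(\mu_j)^2]$. Finally, $\Phi_m=\|R_{C_m}\|_F^2$, and $\Phi_0\le k/s^2+\sum_{j>k}\varphi_s(\mu_j)^2$ because $\varphi_s\le1/s$.
\end{proof}

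\begin{proof}[Proof (Thm.~\ref{thm:opt})]
We follow the stages of Algorithm~\ref{alg}, and then prove the lower bound. The scaling $\|K-K_k\|_F^2=N$ gives $\tr(K-K_k)\le N$. Note that $k=\eta^4c$ and $k\le c_0\le2\eta^2c$.

\emph{The \dpp sample.} Apply \eqref{eq:additive} to the Ky Fan norm, with $c_0$ landmarks:
\[
\E\|R_C\|_{(k)}\le\sqrt{kN}+\frac{kN}{\eta^2c}\le2\eta^2N .
\]
By Markov's inequality, each draw is accepted with probability at least $1/2$. The eigenvalues of the accepted residual satisfy $\mu_j\le\lambda_j$ and $\sum_{j\le k}\mu_j\le4\eta^2N$. Hence $\tau=(1+9\eta)N$ is admissible in Lemma~\ref{lem:shift}.

\emph{The first $m$ pivots.} Let $s=m/\tau$. The function $y\mapsto\varphi_s(\sqrt y)^2$ is increasing and concave, since its derivative is $(1+s\sqrt y)^{-3}$. The numbers $\lambda_{k+1}^2,\dots,\lambda_N^2$, padded with $k$ zeros, have mean one. By Jensen's inequality, $\sum_{j>k}\varphi_s(\mu_j)^2\le N(1+s)^{-2}$. Using $(1+s)^{-2}\le1-2s+3s^2$ in Lemma~\ref{lem:shift}, we obtain
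\[
\frac{\|R_{C_m}\|_F^2}{N}\le\frac k{Ns^2}+1-s+\frac32s^2 .
\]

\emph{The remaining pivots.} These use no shift. Since $\operatorname{rank}R_C\le N-|C|$, the last claim of Lemma~\ref{lem:pivot} shows that they never increase $\|R_C\|_F^2/(N-|C|)$. With $x=m/N$ and $x_0=c_0/N$, the output therefore satisfies
\begin{equation}\label{eq:final}
\frac{\|R_C\|_F^2}{\|K-K_k\|_F^2}\le\Big(1-\frac cN\Big)\bigg(1+\frac{k/(Ns^2)+x_0+(x-s)+\frac32s^2}{1-x-x_0}\bigg).
\end{equation}
We have $x\le\min\{c/N,2\eta\}$, $x_0\le2\eta^2c/N$ and $s=x/(1+9\eta)$. Thus
\[
1-x-x_0\ge1-3\eta,\qquad x_0+(x-s)+\tfrac32s^2\le(\eta+9\eta+3\eta)\frac cN=13\eta\frac cN .
\]
Either $m=c-c_0\ge(1-2\eta^2)c$, or $m\ge\eta N$ and then $kN/m^2\le\eta^2c/N$. In both cases,
\[
\frac k{Ns^2}=(1+9\eta)^2\frac{kN}{m^2}\le\frac{(1+9\eta)^2}{(1-2\eta^2)^2}\cdot\frac{kN}{c^2}+\eta\frac cN .
\]
For $\eta\le1/20$ we have $14\eta/(1-3\eta)\le30\eta$ and
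\[
\frac{(1+9\eta)^2}{(1-2\eta^2)^2(1-3\eta)}\le1+30\eta .
\]
Indeed, the left side is a product of positive increasing convex functions, hence convex. It equals $1$ at $\eta=0$ and is below $5/2$ at $\eta=1/20$. Substituting into \eqref{eq:final} proves the upper bound.

\emph{The lower bound.} We give a version of the construction in \cite{wz} that needs no divisibility assumptions. By the Schur--Horn theorem, some $V\in\mathbb{R}^{N\times k}$ has orthonormal columns and all rows of squared norm $k/N$. Let $K=I+\ell^{-1}VV^\top$ with $\ell>0$, so that $\|K-K_k\|_F^2=N-k$.

Fix any $C$ of size $c$, with complement $D$. The matrix $W=V_{C,\cdot}^\top V_{C,\cdot}$ has $k$ eigenvalues $\sigma_j$, whose mean is $c/N$. By the Woodbury identity, the nonzero block of $R_C$ is $I+V_{D,\cdot}(\ell I+W)^{-1}V_{D,\cdot}^\top$. Since $V_{D,\cdot}^\top V_{D,\cdot}=I-W$, the nonzero eigenvalues of the second summand are the nonzero numbers $(1-\sigma_j)/(\ell+\sigma_j)$. By convexity,
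\[
\|R_C\|_F^2=N-c-k+\sum_{j=1}^k\Big(\frac{1+\ell}{\ell+\sigma_j}\Big)^2\ge N-c-k+k\Big(\frac{1+\ell}{\ell+c/N}\Big)^2 .
\]
Letting $\ell\to0$ gives $\opt^2\ge\frac{N-c}{N-k}\big(1+\frac{k(N+c)}{c^2}\big)$, which implies the claim.
\end{proof}

\paragraph{Remarks.}
For fixed $k$ and $\varepsilon$ and large $N$, Theorem~\ref{thm:exact} shows that plain \dpp-\nys needs about $k\sqrt N/\varepsilon$ landmarks for the Frobenius ratio $1+\varepsilon$. Algorithm~\ref{alg} needs about $\sqrt{kN/(2\varepsilon+\varepsilon^2)}$, and no method can guarantee this ratio with fewer. For the spectral norm, the optimal ratio $(1+o(1))N/c$ in the range $k\ll c\ll N$ was already known \cite{bdm}.

Algorithm~\ref{alg} reads all of $K$, and a direct implementation costs $O(cN^3)$ operations. We have not optimized this cost or the numerical constants. The hypothesis $\eta\le1/20$ makes Theorem~\ref{thm:opt} a statement about large $c/k$, whereas Lemma~\ref{lem:shift} has no such restriction.

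\section{Merging Two \dpp Samples}\label{sec:two}
The hard instance in \eqref{eq:example} works because one sample occasionally misses a large eigenvalue. Two independent samples seldom miss the same one. This gives a cheaper scheme, with an explicit bound for every $c\ge k$.

\begin{proposition}\label{prop:two}
If $C$ and $C'$ are independent samples from $c$-\dpp{}$(K)$, then
\[
\E\|R_{C\cup C'}\|_F^2\le\|K-K_k\|_F^2+k\beta^2\le\Big(1+\frac{k(N-k)}{(c+1-k)^2}\Big)\|K-K_k\|_F^2 .
\]
\end{proposition}
\begin{proof}
We use a known formula for the mean projection (see \cite{rk,dkm}), and recall its proof. For symmetric $Z$, the matrices $B^\top(I+tZ)B$ and $(I+tZ)\Lambda$ have the same characteristic polynomial. Comparing sums of principal minors gives
\[
\sum_{|C|=c}\det\big(B_{\cdot,C}^\top(I+tZ)B_{\cdot,C}\big)=\sum_{|S|=c}\lambda^S\det(I+tZ_{S,S}).
\]
Terms on the left with $\det K_{C,C}=0$ vanish identically. Differentiating at $t=0$ yields $\E\tr(P_CZ)=\sum_j(1-\pi_j)Z_{jj}$. Hence
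\begin{equation}\label{eq:mean}
\E[I-P_C]=\diag(\pi_j),\qquad\E R_C=U\diag(\lambda_j\pi_j)U^\top .
\end{equation}
The matrix $R=R_{C\cup C'}$ satisfies $0\preceq R\preceq R_C$ and $R\preceq R_{C'}$, so $\tr R^2\le\tr(RR_C)\le\tr(R_{C'}R_C)$. By independence and \eqref{eq:mean}, $\E\|R\|_F^2\le\sum_j(\lambda_j\pi_j)^2$. Use Lemma~\ref{lem:omit}(i) for $j\le k$, and $\pi_j\le1$ for $j>k$. The second inequality in the statement is Cauchy--Schwarz.
\end{proof}

\paragraph{Remarks.}
The union has at most $2c$ landmarks. For $k\ll c\ll(kN^2)^{1/3}$, the excess in the squared ratio is thus within a factor $4+o(1)$ of the best possible for that budget. The two samples can be approximated in parallel by the Markov chain studied in \cite{ljs,aor}.

\section{Conclusion}
We determined the worst-case expected error of \dpp-\nys in every Schatten norm, by showing that diagonal matrices are extremal. We also found the best Frobenius ratio achievable by any landmarks as $c/k\to\infty$, and attained it by a greedy completion of a \dpp sample. Two questions remain open here: the value of $\opt(N,c,k)$ when $c$ is close to $k$, and whether the sharp constants can be reached without reading all of $K$.

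\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem{simons} N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
\bibitem{aor} N. Anari, S. Oveis Gharan, and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. \emph{COLT}, 2016.
\bibitem{ab} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
\bibitem{bss} J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{bw} M.-A. Belabbas and P. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. \emph{PNAS}, 2009.
\bibitem{bdm} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 2014.
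\bibitem{cxx} J.-F. Cai, Z. Xu, and Z. Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984, 2023.
\bibitem{cetw} Y. Chen, E. Epperly, J. Tropp, and R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 2025.
\bibitem{cnw} M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem{dkm} M. Derezi\'nski, R. Khanna, and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}, 2020.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.
\bibitem{epperly} E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
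\bibitem{fl} M. Fornace and M. Lindsey. Column and row subset selection using nuclear scores. arXiv:2407.01698, 2024.
\bibitem{gm} A. Gittens and M. Mahoney. Revisiting the Nystr\"om method for improved large-scale machine learning. \emph{JMLR}, 2016.
\bibitem{gs} V. Guruswami and A. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem{hkpv} J. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag. Determinantal processes and independence. \emph{Probability Surveys}, 2006.
\bibitem{ko} I. Kozyrev and A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.
\bibitem{kt} A. Kulesza and B. Taskar. $k$-DPPs: fixed-size determinantal point processes. \emph{ICML}, 2011.
\bibitem{ljs} C. Li, S. Jegelka, and S. Sra. Fast DPP sampling for Nystr\"om with application to kernel methods. \emph{ICML}, 2016. arXiv:1603.06052.
\bibitem{lyons} R. Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES}, 2003.
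\bibitem{mm} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. \emph{NIPS}, 2017.
\bibitem{rk} A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.}, 2020.
\bibitem{wz} S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nystr\"om approximation via adaptive sampling. \emph{JMLR}, 2013. arXiv:1303.4207.
\bibitem{ws} C. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{NIPS}, 2001.
\end{thebibliography}

\appendix
\section{High Probability Bounds}\label{app:hp}
The tail bounds in \cite{ljs} grow with the largest eigenvalue of $K$. The following bound involves only $K-K_k$.

\begin{corollary}
Let $C\sim c$-\dpp{}$(K)$ and $0<\delta<1$. With probability at least $1-\delta$, every unitarily invariant norm satisfies
\[
\ui{R_C}\le\ui{K-K_k}+k\beta/\delta .
\]
\end{corollary}
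\begin{proof}
Take $Y$ and $Q_k$ as in the proof of Theorem~\ref{thm:diag}, and split $\Lambda=\Lambda(I-Q_k)+\Lambda Q_k$. Compression does not increase singular values, so
\[
\ui{R_C}\le\ui{K-K_k}+\tr(Y^\top\Lambda Q_kY).
\]
By \eqref{eq:mean} and Lemma~\ref{lem:omit}(i), the trace has mean $\sum_{j\le k}\lambda_j\pi_j\le k\beta$. It is nonnegative, so Markov's inequality applies.
\end{proof}

The term $k\beta/\delta$ is asymptotically exact as $\delta\to0$. For the matrix in \eqref{eq:example}, the spectral error equals $L$ with probability $(1+o(1))k\beta/L$ as $L\to\infty$.

\end{document}
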